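\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\U}{\mathcal U}
\newcommand{\Lop}{\mathcal L}
\newcommand{\DG}{\mathbb D_{\mathrm G}}
\newcommand{\FG}{\mathbb F_{\mathrm G}}

\title{A sharp threshold for linear optimality in rate-limited Ornstein--Uhlenbeck control, with an application to molecular degradation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study rate-limited control of a scalar Ornstein--Uhlenbeck process in which the controller applies an unconstrained additive action and selects the decay rate and the noise level from a given set. The cost is the time-averaged mean-square deviation. We find a necessary and sufficient condition for the classical linear scheme with constant coefficients to be optimal over an additive white Gaussian noise channel with feedback and an average power constraint. When the condition holds, no other channel of the same capacity does better. We apply it to the linear noise approximation of a birth-death process whose degradation rate can be raised by up to a factor $K$ above a basal value. With the capacity $C$ measured in nats per basal lifetime, the Fano factor $1/(1+C)$ of production control is optimal if and only if $K\le(1+2C)^2$. For larger $K$, a nonlinear sensor beats it. If $K$ is unlimited, the best improvement is positive at every $C>0$, and it is $e^{-\Theta(C)}$ as $C\to\infty$.
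\end{abstract}

\section{Introduction}

A cell regulates the abundance of a molecule through reactions that are themselves noisy and are rarely known in full. Lestas et al.~\cite{lestas} replaced these reactions by a communication channel of capacity $C$. In a diffusion approximation, they showed that control of the production rate cannot bring the Fano factor below $1/(1+\ell C)$, where $\ell$ is the lifetime of the molecule.

Nakahira et al.~\cite{source} asked what changes when the degradation rate is controlled too. They introduced a generalized Ornstein--Uhlenbeck process whose decay rate and noise level both depend on the control. They concluded that degradation control brings no benefit over an additive white Gaussian noise (AWGN) channel. They left open whether, over other channels, a benefit can come from correlating the degradation rate negatively with the number of molecules.

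This paper determines exactly when degradation control helps, within the linear noise approximation. Take the basal lifetime as the unit of time, and let the degradation rate range over $[1,K]$. The AWGN channel has feedback and an average power constraint. We prove the following.
\begin{itemize}
\item If $K\le(1+2C)^2$, no policy over any channel of capacity $C$ has a Fano factor below $1/(1+C)$.
\item If $K>(1+2C)^2$, some policy over the AWGN channel does. Its degradation rate is uncorrelated with the number of molecules. The conclusion of~\cite{source} for the AWGN channel therefore fails in this approximation.
\item For every $K$ and every channel, the relative improvement is at most $6e^{-(1+C)/16}$. For unlimited $K$, an improvement of $e^{-(\pi/4+o(1))C}$ is attainable over the AWGN channel as $C\to\infty$.
\end{itemize}
The first two statements follow from an exact criterion for linear optimality that covers an arbitrary set of available decay rates and positive noise levels.

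These results belong to the theory of control under communication constraints. For linear Gaussian plants with additive control, optimality of linear Gaussian policies is well understood~\cite{gorbunov,tatikonda,tanaka,kostina}. Atay et al.~\cite{atay} related the bit rate needed by a discrete-time nonlinear plant to a directed information minimization. Leighton et al.~\cite{leighton} bounded the information rate by the rate at which fixed passive dynamics generate entropy. In our problem the controller also chooses those dynamics. Witsenhausen's problem~\cite{witsenhausen} is the classical example in which linear policies fail, and Lu and Li~\cite{lu} recently identified the boundary of linear optimality for that two-stage problem.

Our converses start from an inequality version of the relation between Shannon and Fisher information in filtering, due to Mayer-Wolf and Zakai~\cite{mwz}. We prove it by a change of measure in the style of~\cite{sagawa}. Sufficiency of our criterion follows quickly from this inequality. The main work lies in the necessity of the criterion and in the exponential bounds. The constructions use the splitting of a prior into posteriors~\cite{aumann}, realized over the AWGN channel by F\"ollmer's drift~\cite{follmer,lehec}.

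Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:main} states the criterion, and Section~\ref{sec:bio} treats biomolecular control. Complete proofs are in the appendices.

\subsubsection*{Notation}
Logarithms are natural, and $Y^T\triangleq\{Y(t)\}_{t\in[0,T]}$. The density of $\mathcal N(0,a)$ is $\varphi_a$. Relative entropy is $\KL(\cdot\|\cdot)$, and $d(\theta\|\eta)$ is its value for Bernoulli laws with means $\theta$ and $\eta$. Time averages are written $\langle f\rangle_T\triangleq\frac1T\int_0^T\E[f(t)]\,dt$. Filtrations are augmented as usual, and conditional laws are taken in their optional versions.

\section{Continuous-time control}\label{sec:setup}

\subsection{Operational problem setup}
The plant of~\cite{source} is $dX=(\lambda-\mu X)dt+\sigma dW$, with target $x^\star$. In terms of $Z=X-x^\star$ and $u=\lambda-\mu x^\star$, it reads
\begin{equation}\label{eq:plant}
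dZ=(u-\mu Z)\,dt+\sigma\,dW .
\end{equation}
We take $Z(0)\sim\mathcal N(0,1)$. A sensor, which may randomize, observes $Z$ and the past channel outputs and chooses the channel input $V$. The controller observes only the channel output $Y$. All these processes are adapted to a filtration in which $W$ is a Wiener process.

\begin{defn}[Policy and cost]
Fix a set $\U\subset[0,\infty)\times(0,\infty)$ of operating points. A policy consists of a sensor and of controls $u,\mu,\sigma$ that are progressively measurable with respect to the filtration of $Y$. We require that $(\mu(t),\sigma(t))\in\U$, that $\mu$ and $\sigma$ be bounded by a constant that may depend on the policy, and that $\langle u^2\rangle_T<\infty$ for all $T$. The cost of the policy is $\limsup_{T\to\infty}\langle Z^2\rangle_T$.
\end{defn}

The additive action has no sign constraint, as in the AWGN scheme of~\cite{source}. The cost is a time average, as in~\cite{kostina}. It equals the stationary variance used in~\cite{source} whenever the latter exists and the stationary mean is on target.

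\subsection{Channel capacity}
The pair $(Z(0),W^T)$ acts as a message sent over the channel with feedback. We say that a channel has capacity at most $C$ if, for every message and feedback encoder, the mutual information between the message and $Y^T$ is at most $CT+o(T)$. Every policy over such a channel satisfies
\begin{equation}\label{eq:info}
\limsup_{T\to\infty}\frac1T I\big(Z(0),W^T;Y^T\big)\le C .
\end{equation}
Our converses use no other property of the channel. The AWGN channel of capacity $C$ is
\begin{equation}\label{eq:awgn}
dY=V\,dt+dB,\qquad \limsup_{T\to\infty}\langle V^2/2\rangle_T\le C,
\end{equation}
where $B$ is a Wiener process in the same filtration, independent of $W$. It satisfies \eqref{eq:info} because the mutual information is at most $\frac12\E\int_0^TV^2dt$~\cite{kzz}. We call this last quantity the \emph{energy} spent on $[0,T]$. Peak power is not constrained.

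\begin{defn}[Optimal costs]
$\mathbb D(C)$ is the infimum of the cost over all channels and policies satisfying \eqref{eq:info}. $\DG(C)$ is the infimum over policies for the channel \eqref{eq:awgn}.
\end{defn}

\subsection{The linear scheme}
Fix $(\mu_0,\sigma_0)\in\U$ and $C>0$. In the classical linear scheme, the operating point stays at $(\mu_0,\sigma_0)$ and the sensor transmits a multiple of the controller's estimation error. The controller runs a Kalman--Bucy filter and cancels its estimate with a large gain. As the gain grows, the cost tends to
\begin{equation}\label{eq:D0}
D_0\triangleq\frac{\sigma_0^2}{2(C+\mu_0)};
\end{equation}
the computation is recalled in Appendix~\ref{app:ach}. Hence $\mathbb D(C)\le\DG(C)\le D_0$.

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:plant}, with $(\mu_0,\sigma_0)\in\U$ and $C>0$. If
\begin{equation}\label{eq:crit}
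\mu-\mu_0\le 2(C+\mu_0)\Big(\frac{\sigma}{\sigma_0}-1\Big)\qquad\text{for all }(\mu,\sigma)\in\U,
\end{equation}
then $\mathbb D(C)=\DG(C)=D_0$. Otherwise, $\mathbb D(C)\le\DG(C)<D_0$.
\end{thm}

\begin{proof}[Proof outline]
Holding the controller's conditional variance at $v$ takes information at rate at least $\sigma^2/(2v)-\mu$. Adding a multiple of $v$ and minimizing over $v$ gives the converse (Appendix~\ref{app:conv}).

If a point $(\mu_1,\sigma_1)$ violates \eqref{eq:crit}, the same minimization suggests visiting it with conditional variance $D_0\sigma_1/\sigma_0$. This variance may exceed the one that the plant reaches with no feedback. The suggested information rate is then negative, so time sharing between linear schemes cannot realize it.

Instead, the sensor occasionally raises a flag, with a probability that increases with the magnitude of the error. Given the flag, the error is nearly Gaussian with the desired variance. The controller then switches to $(\mu_1,\sigma_1)$ and lets the plant reduce the entropy of the error at no cost in energy. If the flag has probability $\eta$, the saving is of order $\eta$, while the overhead is of order $\eta^2$. Appendix~\ref{app:ach} gives the details.
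\end{proof}

By \eqref{eq:D0}, the point $(\mu_0,\sigma_0)$ is the best \emph{constant} operating point exactly when $\U$ lies on or below the parabola $\mu-\mu_0=(C+\mu_0)(\sigma^2/\sigma_0^2-1)$. Condition \eqref{eq:crit} replaces this parabola by its tangent at $(\mu_0,\sigma_0)$. A point strictly between the two curves is worse when held constant, yet making it available lowers the optimal cost.

\section{Biomolecular control}\label{sec:bio}

Let $X$ count molecules that are produced at rate $\lambda$ and degraded at rate $\mu X$, with target mean $N$. The chemical Langevin equation~\cite{gillespie} has noise variance $\lambda+\mu X$. Put $X=N+\sqrt N Z$ and $\lambda=\mu N+\sqrt N u$. The noise variance of $Z$ is then $2\mu+(u+\mu Z)/\sqrt N$. Dropping the last term gives the linear noise approximation
\begin{equation}\label{eq:lna}
dZ=(u-\mu Z)\,dt+\sqrt{2\mu}\,dW,\qquad 1\le\mu(t)\le K .
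\end{equation}
All results in this section concern the model \eqref{eq:lna}. The lower limit on $\mu$ is a basal rate, such as dilution by growth, and it fixes the unit of time. The case $K=\infty$ permits every bounded $\mu\ge1$.

When $Z$ has mean zero, the cost is the Fano factor $\mathrm{Var}[X]/\E[X]$. We write $\mathbb F(C,K)$ and $\FG(C,K)$ for the values of $\mathbb D(C)$ and $\DG(C)$ in this model. A constant degradation rate $\mu$ yields $\mu/(\mu+C)$. The best value for production control alone is thus $1/(1+C)$, at the basal rate.

\begin{thm}\label{thm:bio}
In the model \eqref{eq:lna}, let $C>0$ and $1\le K\le\infty$.
\begin{enumerate}
\item If $K\le(1+2C)^2$, then $\mathbb F(C,K)=\FG(C,K)=\dfrac1{1+C}$.
\item If $K>(1+2C)^2$, then $\mathbb F(C,K)\le\FG(C,K)<\dfrac1{1+C}$. The strict inequality is achieved by a policy with $\E[Z(t)]=\E[\mu(t)Z(t)]=0$ for all $t$.
\end{enumerate}
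\end{thm}

The proofs for this section are in Appendix~\ref{app:bio}. As an example, the ability to raise degradation a hundredfold is useful over the AWGN channel below $4.5$ nats per basal lifetime. From $4.5$ nats on, it is useless.

Theorem~\ref{thm:bio} should be compared with the bound $\mathrm{Var}[X]\ge\E[\sigma^2]/(2(C+\E[\mu]))$ of~\cite[eq.~(17)]{source}. For \eqref{eq:lna}, its right side is $\E[\mu]/(C+\E[\mu])\ge1/(1+C)$. The policy in part 2 violates it. The same policy beats the value $1/(1+\ell C)$ of~\cite[Prop.~3]{source} at its own mean lifetime $\ell=1/\E[\mu]\le1$. The discrepancy comes from the recursion~\cite[eq.~(51)]{source}, which replaces a conditional variance by a deterministic number. That variance is random, and it can be correlated with the operating point.

The improvement does not come from the degradation efficiency $\E[X]\E[\mu]/\E[\mu X]$ of~\cite{source}, which equals $1$ for our policy. The next result identifies what any improvement does require.

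\begin{prop}\label{prop:unc}
In the model \eqref{eq:lna}, suppose that a policy satisfies \eqref{eq:info} and that $\mathrm{Var}[Z(t)\mid Y^t]\le1$ almost surely for almost every $t$. Then its cost is at least $1/(1+C)$, whatever the value of $K$.
\end{prop}

The variance without control is $1$. To benefit from degradation control, the sensor must therefore sometimes leave the controller \emph{more} uncertain than it would be with no channel. This excludes affine sensors $V=\alpha Z+\beta$ in the setting of the conditionally Gaussian filter~\cite[Chs.~11--12]{liptser}, even when $\alpha$ and $\beta$ adapt to past outputs. For those sensors the conditional variance solves $\dot v=2\mu(1-v)-\alpha^2v^2$ with $v(0)=1$, so it never exceeds $1$.

For $K=\infty$, the value $1/(1+C)$ is beaten at every capacity. It is nevertheless correct to all orders in $1/C$.

\begin{thm}\label{thm:exp}
In the model \eqref{eq:lna}, for all $C>0$ and $1\le K\le\infty$,
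\begin{equation}\label{eq:explow}
\mathbb F(C,K)\ge\frac{1-6e^{-(1+C)/16}}{1+C}.
\end{equation}
Conversely, as $C\to\infty$,
\begin{equation}\label{eq:expup}
\FG(C,\infty)\le\frac1{1+C}-e^{-(\pi/4+o(1))C}.
\end{equation}
\end{thm}

Fast turnover of the molecules lowers the entropy of the controller's posterior only if the variance of that posterior exceeds $1$. At high capacity the typical posterior has variance about $1/C$, and a wide one has to be drawn from its tails. This is the source of the exponential scale.

\section{Conclusion}
For the plant \eqref{eq:plant} and the channel \eqref{eq:awgn}, the linear scheme is optimal exactly when all operating points lie on one side of a line (Theorem~\ref{thm:main}). In the linear noise approximation with a basal degradation rate, degradation control helps exactly when $C<(\sqrt K-1)/2$ (Theorem~\ref{thm:bio}). With unlimited $K$, its benefit decays exponentially in $C$ (Theorem~\ref{thm:exp}). We have not determined the optimal cost below the threshold, and the exponents $1/16$ and $\pi/4$ do not match. We make no claim about the discrete birth-death process at finite $N$, or about achievability under a peak power constraint.

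\appendices

\section{Proof of Theorem~\ref{thm:main}: converse}\label{app:conv}

Throughout the appendices,
\begin{equation}\label{eq:const}
p\triangleq D_0,\qquad s\triangleq\frac{\sigma_0^2}{2p^2}=\frac{C+\mu_0}{p},\qquad c\triangleq C+sp=2C+\mu_0=\frac{\sigma_0^2}{p}-\mu_0 .
\end{equation}
In this notation, \eqref{eq:crit} says that $\sigma\sigma_0/p-\mu\ge c$ on $\U$.

For a probability measure $\pi$ on $\mathbb R$ with finite variance $v$, let
\begin{equation}\label{eq:J}
J(\pi)\triangleq\sup_\phi\int(2\phi'-\phi^2)\,d\pi ,
\end{equation}
where $\phi$ ranges over smooth functions of compact support. This is the Fisher information: it equals $\int(\pi')^2/\pi$ if $\pi$ has an absolutely continuous density, and it is infinite otherwise~\cite[Ch.~4]{huber}. By truncation and smoothing, any $C^1$ function with bounded derivative may be used in \eqref{eq:J}. Affine functions give $J(\pi)\ge1/v$.

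We also use the Donsker--Varadhan inequality $\E_P[S]\le\KL(P\|Q)+\log\E_Q[e^S]$. Let $\pi_t$ be the conditional law of $Z(t)$ given $Y^t$, and let $v_t$ be its variance.

\begin{lem}\label{lem:info}
For every policy and every $T>0$,
\[
I\big(Z(0),W^T;Y^T\big)\ge\E\int_0^T\Big(\frac{\sigma^2}{2}J(\pi_t)-\mu\Big)dt-\frac12\log\big(1+\E[Z(T)^2]\big).
\]
\end{lem}

\begin{proof}
Let $P$ be the joint law of $(Z(0),W^T)$ and $Y^T$, and let $Q$ be the product of these two marginals. We may assume that the mutual information $\KL(P\|Q)$ is finite, so that $P\ll Q$. Under $Q$, keep the controls as the same functions of $Y$, and define $Z$ by \eqref{eq:plant}. Since $P\ll Q$, stochastic integrals constructed under $Q$ are also versions of those under $P$.

Take a sequence of test functions that starts with $0$ and is dense in the $C^1$ norm. Let $\phi_t$ be the first maximizer in \eqref{eq:J} for $\pi_t$ among the first $n$ of them. It is a causal function of $Y$, and we use the same function under $Q$. With $a=1+\E_P[Z(T)^2]$, put
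\[
S\triangleq\int_0^T\sigma\phi_t(Z)\,dW+\int_0^T\Big(\frac{\sigma^2}2(2\phi_t'-\phi_t^2)(Z)-\mu\Big)dt+\log\frac{\varphi_a(Z(T))}{\varphi_1(Z(0))}.
\]

We claim that $\E_Q[e^S]=1$. Condition on $Y^T$, which makes $u,\mu,\sigma,\phi_t$ deterministic. By Girsanov's theorem, the factor $\exp(\int\sigma\phi_t\,dW-\frac12\int\sigma^2\phi_t^2dt)$ changes the drift of $Z$ to $b_t(z)=u-\mu z+\sigma^2\phi_t(z)$. The noise is additive. Hence, for each path of the new Wiener process, the map $\Phi:Z(0)\mapsto Z(T)$ is an increasing $C^1$ bijection of $\mathbb R$, with
\[
\Phi'=\exp\int_0^Tb_t'(Z)\,dt=\exp\int_0^T\big(\sigma^2\phi_t'(Z)-\mu\big)dt .
\]
The remaining factor of $e^S$ is thus $\Phi'(z)\varphi_a(\Phi(z))/\varphi_1(z)$ at $z=Z(0)$. Its integral against $\varphi_1(z)\,dz$ is $1$, which proves the claim.

It follows that $\KL(P\|Q)\ge\E_P[S]$. Under $P$, the first term of $S$ has mean zero, and the last has mean at least $-\frac12\log a$. In the middle term, condition on $Y^t$ and let $n\to\infty$ by monotone convergence.
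\end{proof}

Suppose that a policy satisfies \eqref{eq:info} and has finite cost $D$. Then $\E[Z(T_j)^2]$ is bounded along some sequence $T_j\to\infty$. Lemma~\ref{lem:info} and $\E[v_t]\le\E[Z(t)^2]$ give
\begin{equation}\label{eq:avg}
\limsup_j\Big\langle\frac{\sigma^2}2J(\pi)-\mu\Big\rangle_{T_j}\le C,\qquad\limsup_j\,\langle v\rangle_{T_j}\le D .
\end{equation}
Under \eqref{eq:crit}, the arithmetic-geometric mean inequality yields
\[
\frac{\sigma^2}2J(\pi_t)-\mu+sv_t\ge\frac{\sigma^2}{2v_t}+sv_t-\mu\ge\frac{\sigma\sigma_0}{p}-\mu\ge c .
\]
By \eqref{eq:avg}, $C+sD\ge c=C+sp$. Hence $D\ge p$. \qed

\section{Proof of Theorem~\ref{thm:main}: achievability}\label{app:ach}

\subsection{The error process}
A \emph{strategy} for the AWGN channel controls the process
\begin{equation}\label{eq:err}
d\xi=-\mu\xi\,dt+\sigma\,dW-k\,dY,\qquad\xi(0)=Z(0).
\end{equation}
Here $k$ and $(\mu,\sigma)\in\U$ are bounded causal functions of $Y$. The input $V$ is a causal function of $\xi$, $Y$ and the sensor's own randomness.

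\begin{lem}\label{lem:red}
If a strategy meets the power constraint in \eqref{eq:awgn}, then $\DG(C)\le\limsup_T\langle\xi^2\rangle_T$.
\end{lem}

\begin{proof}
For $\omega\ge1$, let $dm=k\,dY-(\mu+\omega)m\,dt$ with $m(0)=0$, and apply $u=-\omega m$. Then $\xi=Z-m$ solves \eqref{eq:err}, and the sensor can compute it using the feedback. If $|k|\le\bar k$, It\^o's formula gives
\[
\frac d{dt}\E[m^2]\le\E[2mkV+k^2-2\omega m^2]\le\bar k^2\big(1+\E[V^2]/\omega\big)-\omega\E[m^2].
\]
Thus $\limsup_T\langle m^2\rangle_T=O(1/\omega)$. Apply Minkowski's inequality to $Z=\xi+m$ and let $\omega\to\infty$.
\end{proof}

The linear scheme is the strategy with operating point $(\mu_0,\sigma_0)$, input $V=\alpha_0\xi$ and gain $k_0=\alpha_0p$, where $\alpha_0^2=2C/p$. It gives
\begin{equation}\label{eq:lin}
d\xi=-c\,\xi\,dt+\sigma_0dW-k_0dB,\qquad\frac d{dt}\E[\xi^2]=-2c\big(\E[\xi^2]-p\big).
\end{equation}
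Its stationary law is $\mathcal N(0,p)$, under which $\E[V^2/2]=C$. This proves $\DG(C)\le D_0$.

\subsection{From one maneuver to a better policy}
Define the \emph{excess} of a strategy on $[t_0,t_1]$ as
\begin{equation}\label{eq:excess}
\int_{t_0}^{t_1}\Big(\frac{V^2}2+s\xi^2-c\Big)dt+\frac{\xi(t_1)^2-\xi(t_0)^2}{2p}.
\end{equation}
It is additive over consecutive intervals. In the linear scheme $V^2/2+s\xi^2=c\,\xi^2/p$. By \eqref{eq:lin}, the expected excess of that scheme is therefore zero from every initial state.

A \emph{maneuver} is a strategy of finite energy on a fixed interval $[0,\tau]$, started from $\xi(0)\sim\mathcal N(0,p)$.

\begin{lem}\label{lem:man}
Let a maneuver have duration $\tau$, energy $A$, final second moment $q$ and expected excess $\Delta$. For $T\ge1$, put
\[
r\triangleq3(p+q)\Big[\Big(\alpha_0+\frac1{k_0}\Big)^2+s+\frac1p\Big]e^{-c(T-1)},\qquad
\bar x\triangleq\frac{A+C\tau+|q-p|/p+r}{\tau+T}.
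\]
If $\bar x\le C/2$, then
\begin{equation}\label{eq:gain}
\DG(C)\le p+\frac{\Delta+r}{2s(\tau+T)}+\frac{p\,\bar x^2}{C^2}.
\end{equation}
In particular, $\Delta<0$ implies $\DG(C)<p$.
\end{lem}

\begin{proof}
We follow the maneuver by a return phase of length $T$ that restores the law $\mathcal N(0,p)$ exactly. Measure time from the start of this phase. The sensor draws an independent $\xi'\sim\mathcal N(0,p)$ and sets $\zeta=\xi(0)-\xi'$, so that $\E[\zeta^2]=p+q$. Use the linear scheme with the modified input
\[
V=\alpha_0\xi+k_0^{-1}\zeta e^{-ct}\,1\{t>T-1\}.
\]
If $\bar\xi$ is the error under the unmodified scheme, then $\xi(t)=\bar\xi(t)-\zeta e^{-ct}(t-T+1)_+$. Hence $\xi(T)$ equals the solution of \eqref{eq:lin} started from $\xi'$, and it has law $\mathcal N(0,p)$.

The modification acts only during the last unit of time. There it changes $\xi$ by at most $\sqrt{p+q}\,e^{-c(T-1)}$ in $L^2$, and it changes $V$ by at most $\alpha_0+1/k_0$ times that amount. Also $\E[\bar\xi^2]\le p+q$. So the energy and the expected excess each change by at most $r$.

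After one initial return phase, repeat the cycle made of the maneuver and the return phase. All cycles have the same law. Let $C+x$ and $p+y$ be the averages of $\E[V^2/2]$ and $\E[\xi^2]$ over a cycle. By \eqref{eq:lin}, the energy of the unmodified return phase differs from $CT$ by at most $C|q-p|/(2cp)$, so $|x|\le\bar x$. The boundary term in \eqref{eq:excess} has mean zero over a cycle, so
\[
x+sy\le\frac{\Delta+r}{\tau+T}.
\]

To meet the power constraint, use this periodic strategy with probability $1/2$, and otherwise use the linear scheme for capacity $C-x$. The common coin can be read from the channel noise during an initial interval with $V=k=0$. Since $|x|\le C/2$, the second strategy has mean-square error
\[
\frac{p}{1-x/(C+\mu_0)}\le p+\frac xs+\frac{2px^2}{C^2}.
\]
Averaging the two errors and applying Lemma~\ref{lem:red} gives \eqref{eq:gain}. As $T\to\infty$, $r$ decays exponentially and $\bar x^2=O(T^{-2})$. This proves the last assertion.
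\end{proof}

The cycles form a stationary sequence, and the filter $m$ forgets its initial state exponentially fast. Delaying the start by a time that is uniform over one period therefore turns the time averages into the stationary limits used in~\cite{source}.

\subsection{Two short transmissions}
Both transmissions below use the operating point $(\mu_0,\sigma_0)$ and last an arbitrarily short time $h$.

\begin{lem}[Flag]\label{lem:flag}
Let $\eta\in(0,1)$, and let $\theta:\mathbb R\to(0,1)$ be measurable. With $k=0$ on $[0,h]$, the sensor can generate an event, called the flag, that the controller observes. Given $\xi(0)=z$, the flag is independent of $W$, has probability $\theta(z)$, and takes energy $d(\theta(z)\|\eta)$.

Suppose further that $\xi(0)\sim\varphi_a$ and that $\theta=\eta\rho/\varphi_a\le\epsilon\le1/2$ for a density $\rho$. Then the flag has probability $\eta$, the density of $\xi(0)$ given the flag is $\rho$, and the energy is at most
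\begin{equation}\label{eq:flag}
\eta\big(\KL(\rho\|\varphi_a)+2\epsilon\big).
\end{equation}
\end{lem}

\begin{proof}
Take $Y(0)=0$. Choose $y_0$ with $\mathbb P[B(h)>y_0]=\eta$, and let the flag be the event $\{Y(h)>y_0\}$. Given $z$, let $f$ equal $\theta(z)/\eta$ above $y_0$ and $(1-\theta(z))/(1-\eta)$ elsewhere. Put $H(t,y)=\E[f(y+B(h-t))]$, and transmit F\"ollmer's drift~\cite{follmer,lehec}
\[
V(t)=\partial_y\log H(t,Y(t)).
\]
This drift is $O((h-t)^{-1/2})$, and it is Lipschitz in $y$ on compact subintervals of $[0,h)$. So the channel equation has a unique strong solution.

Under Wiener measure, $H(t,Y(t))$ is a martingale that starts at $1$ and stays between two positive constants. By Girsanov's theorem, the output has density $f(Y(h))$ with respect to Wiener measure. Thus the flag has probability $\theta(z)$, and the energy is $\E[\log f(Y(h))]=d(\theta(z)\|\eta)$.

In the second part, the conditional density follows from Bayes' rule. Writing $\theta$ for $\theta(\xi(0))$ and using $\log y\le y-1$,
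\[
\E[d(\theta\|\eta)]=\eta\KL(\rho\|\varphi_a)+\E\Big[(1-\theta)\log\frac{1-\theta}{1-\eta}\Big]\le\eta\KL(\rho\|\varphi_a)+\frac{\mathrm{Var}[\theta]}{1-\eta}.
\]
Finally, $\mathrm{Var}[\theta]\le\epsilon\eta$ and $\eta\le1/2$.
\end{proof}

Since $k=0$ while the flag is sent, $\xi(h)-\xi(0)\to0$ in $L^2$ as $h\to0$.

\begin{lem}[Compression]\label{lem:comp}
Let $q\ge p$, and suppose that $\E[\xi(0)^2]=q+o(1)$ as $h\to0$. There is a strategy on $[0,h]$ with energy $\frac12\log(q/p)+o(1)$ that keeps $\E[\xi^2]$ bounded and ends with $\E[\xi(h)^2]=p+o(1)$.
\end{lem}

\begin{proof}
Put $\nu=h^{-1}\log(q/p)$ and $\bar q(t)=qe^{-\nu t}$. Use $V=\alpha\xi$ and $k=\alpha\bar q$, with $\alpha^2=\nu/\bar q$. Then $y=\E[\xi^2]$ satisfies
\[
\frac d{dt}(y-\bar q)=-2(\mu_0+\nu)(y-\bar q)+\sigma_0^2-2\mu_0\bar q .
\]
Hence $y-\bar q\to0$ uniformly on $[0,h]$. The energy is $\frac\nu2\int_0^h(y/\bar q)\,dt$, which has the stated limit.
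\end{proof}

\subsection{A maneuver with negative excess}
Suppose that $(\mu_1,\sigma_1)\in\U$ violates \eqref{eq:crit}. Define
\[
\psi(q)\triangleq\frac{\sigma_1^2}{2q}-\mu_1+sq-c,\qquad q_\star\triangleq\frac{p\sigma_1}{\sigma_0}.
\]
Then $\psi(q_\star)=\sigma_1\sigma_0/p-\mu_1-c<0$. By Lemma~\ref{lem:man}, it suffices to find a maneuver with $\Delta<0$.

\emph{Case 1: $\sigma_1\le\sigma_0$.} Put $C_1=\sigma_1^2/(2q_\star)-\mu_1$. If $C_1>0$, run the linear scheme for $(\mu_1,\sigma_1)$ and capacity $C_1$. Its expected excess per unit time tends to $\psi(q_\star)<0$. If $C_1\le0$, operate at $(\mu_1,\sigma_1)$ with $V=k=0$. The second moment then tends to $\sigma_1^2/(2\mu_1)\le q_\star\le p$, so the limiting excess per unit time is at most $sp-c=-C$. In both cases a sufficiently long run has $\Delta<0$.

\emph{Case 2: $\sigma_1>\sigma_0$.} Now $q_\star>p$. Let $\rho$ be the density proportional to $\min\{\varphi_{q_\star},n\varphi_p\}$, and let $q_0$ be its second moment. The ratio $\rho/\varphi_p$ is bounded. As $n\to\infty$, the normalizing constant tends to $1$, so
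\begin{equation}\label{eq:rho}
q_0\to q_\star,\qquad\KL(\rho\|\varphi_{q_0})\le\KL(\rho\|\varphi_{q_\star})\to0 .
\end{equation}
Let $q(t)$ solve $\dot q=\sigma_1^2-2\mu_1q$ with $q(0)=q_0$. The maneuver has duration $\tau_1+2h$ and proceeds as follows.
\begin{enumerate}
\item Send a flag with $\theta=\eta\rho/\varphi_p\le\epsilon$.
\item If the flag does not occur, run the linear scheme for the remaining time.
\item If it occurs, operate at $(\mu_1,\sigma_1)$ with $V=k=0$ for time $\tau_1$. Then compress the second moment from $q(\tau_1)$ to $p$ by Lemma~\ref{lem:comp}.
\end{enumerate}

Step 2 has zero expected excess. Given the flag, the second moment in the first part of step 3 is $q(t)+o(1)$ as $h\to0$. Lemmas~\ref{lem:flag} and~\ref{lem:comp} therefore give
\[
\limsup_{h\to0}\frac\Delta\eta\le\KL(\rho\|\varphi_p)+2\epsilon+\int_0^{\tau_1}(sq-c)\,dt+\frac12\log\frac{q(\tau_1)}p+\frac{p-q_0}{2p}.
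\]
Now substitute the identities
\[
\KL(\rho\|\varphi_p)=\KL(\rho\|\varphi_{q_0})-\frac12\log\frac{q_0}p+\frac{q_0-p}{2p},\qquad
\frac12\log\frac{q(\tau_1)}{q_0}=\int_0^{\tau_1}\Big(\frac{\sigma_1^2}{2q}-\mu_1\Big)dt .
\]
The result is
\begin{equation}\label{eq:key}
\limsup_{h\to0}\frac\Delta\eta\le\KL(\rho\|\varphi_{q_0})+2\epsilon+\int_0^{\tau_1}\psi(q(t))\,dt .
\end{equation}

Choose $\tau_1>0$ so that the solution started from $q_\star$ satisfies $q>p$ and $\psi(q)<0$ on $[0,\tau_1]$. By \eqref{eq:rho}, for large $n$ and small $\epsilon$ we have $q(\tau_1)>p$, and the right side of \eqref{eq:key} is negative. Next choose $\eta>0$ with $\eta\rho\le\epsilon\varphi_p$, and finally choose $h$ small. Then $\Delta<0$. \qed

\section{Biomolecular control: proofs}\label{app:bio}

Here $(\mu_0,\sigma_0)=(1,\sqrt2)$, so that $p=1/(1+C)$, $s=1/p^2$ and $c=2/p-1$.

\subsection{Proofs of Theorem~\ref{thm:bio} and Proposition~\ref{prop:unc}}

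\begin{proof}[Proof of Theorem~\ref{thm:bio}]
With $\sigma=\sqrt{2\mu}$, condition \eqref{eq:crit} reads $\mu-1\le2(1+C)(\sqrt\mu-1)$. For $\mu>1$, this is equivalent to $\sqrt\mu\le1+2C$. Theorem~\ref{thm:main} now gives the claims about the costs.

In the construction of Appendix~\ref{app:ach}, the function $\theta$ is even. Reverse the signs of $Z(0)$, $W$ and the auxiliary variables $\xi'$. Also reverse the increments of $B$ outside the intervals used for flags and common randomness. This preserves the law of the noise, leaves $\mu$ unchanged, and changes $Z$ to $-Z$. Hence $\E[Z(t)]=\E[\mu(t)Z(t)]=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unc}]
If $v_t\le1$, then $\mu(J(\pi_t)-1)\ge1/v_t-1\ge c-sv_t$. By \eqref{eq:avg}, the cost $D$ satisfies $C+sD\ge c$, that is, $D\ge p$.
\end{proof}

\subsection{Proof of the lower bound \eqref{eq:explow}}

The difficulty is that $J(\pi_t)-1$ can be negative while $\mu$ is arbitrarily large. We subtract from $J-1$ the drift $b$ of a Bayes risk. The risk is chosen so that $J-1-b$ is never negative, and so that $b$ is at most exponentially small at the posterior of the linear scheme.

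The bound \eqref{eq:explow} is trivial if $1+C<20$, so assume $p\le1/20$. Put $L=1/\sqrt8$ and $\Lambda=L/p$, and note that $\Lambda^2\ge50$. Define two even, strictly convex loss functions:
\[
g_0(z)\triangleq\frac{8\cosh\Lambda z}{\Lambda^2\cosh\Lambda L}\quad(|z|\le L),\qquad g_1(z)\triangleq\frac{z^2}2+\frac1{50}\quad(z\in\mathbb R),
\]
where $g_0$ is extended to a $C^2$ function with $g_0''=8$ for $|z|>L$. Then
\begin{equation}\label{eq:g0}
0<g_0''\le\min\{8,\Lambda^2g_0\},\qquad(g_0')^2\le16g_0,\qquad|z|\le L+|g_0'(z)|/8 .
\end{equation}
The middle inequality follows by integrating $2g_0'g_0''\le16g_0'$ from $0$ to $z\ge0$.

Let $\Lop g\triangleq g''-zg'$. For $\pi$ with finite variance, define
\[
G(\pi)\triangleq\min_{i\in\{0,1\},\,m\in\mathbb R}\int g_i(z-m)\,\pi(dz),\qquad b(\pi)\triangleq\int(\Lop g_i)(z-m)\,\pi(dz).
\]
In the definition of $b$, the pair $(i,m)$ is the minimizer, with ties resolved in favor of $i=0$.

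\begin{lem}\label{lem:risk}
Every policy for \eqref{eq:lna} satisfies $\liminf_{T\to\infty}\langle\mu\,b(\pi)\rangle_T\ge0$.
\end{lem}

\begin{proof}
The function $\gamma(t)=\E[G(\pi_t)]$ is nonnegative and locally bounded. Let $(i_t,m_t)$ be the minimizer for $\pi_t$. For $t'\ge t$, continue $m_t$ by the equation $\dot m=u-\mu m$, and put $\zeta_t(t')=Z(t')-m(t')$. Then $d\zeta_t=-\mu\zeta_t\,dt'+\sqrt{2\mu}\,dW$.

The pair $(i_t,m(t+h))$ is a function of $Y^{t+h}$, so it is a candidate in the minimum that defines $G(\pi_{t+h})$. It\^o's formula gives
\[
\gamma(t+h)-\gamma(t)\le\E\int_t^{t+h}\mu(t')\,(\Lop g_{i_t})(\zeta_t(t'))\,dt' .
\]
Divide by $h\le1$ and integrate over $t\in[0,T]$. The left side is then at least $-\sup_{[0,1]}\gamma$.

As $h\to0$, the right side tends to $\E\int_0^T\mu\,b(\pi_t)\,dt$. Indeed, for almost every $t$ and almost every path, the inner average converges by Lebesgue's differentiation theorem and the continuity of $\zeta_t$. For domination, note that $|\Lop g_i|$ is at most a constant times $1+z^2$, and $z^2$ is at most a constant times $1+g_i$. Since $\mu$ is bounded, $\E[\sup_{t\le t'\le t+1}\zeta_t(t')^2]$ is thus at most a constant times $1+\gamma(t)$. Dividing by $T$ completes the proof.
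\end{proof}

\begin{lem}\label{lem:point}
For every $\pi$ with finite variance $v$,
\begin{align}
b(\pi)&\le J(\pi)-1,\label{eq:pa}\\
b(\pi)&\le J(\pi)+\frac v{p^2}-\frac2p+\frac6pe^{-1/(16p)}.\label{eq:pb}
\end{align}
\end{lem}

\begin{proof}
We may assume $J(\pi)<\infty$. All quantities involved are invariant under translation of $\pi$.

\emph{Proof of \eqref{eq:pa}.} Translate $\pi$ so that the minimizer is $m=0$. If $i=1$, then $\pi$ has mean zero, and $b=1-v\le1/v-1\le J-1$.

If $i=0$, then $\int(g_0-g_1)\,d\pi\le0$. Take $\phi=2z+g_0'/2$ and write $y=|g_0'(z)|/8$. By \eqref{eq:g0}, $16g_0\ge64y^2$ and $|z|\le L+y$. Therefore
\begin{align*}
2\phi'-\phi^2-\Lop g_0+16(g_0-g_1)&=4-4z^2-8|z|y-16y^2+16g_0-8z^2-0.32\\
&\ge3.68-12z^2-8|z|y+48y^2\\
&\ge3.68-12L^2-32Ly+28y^2\\
&\ge3.68-\Big(12+\frac{64}7\Big)L^2>1 .
\end{align*}
Integrating against $\pi$ and using \eqref{eq:J} gives $J-b\ge1$.

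\emph{Proof of \eqref{eq:pb}.} First, $b\le\Lambda^2G$. For $i=0$, this follows from $\Lop g_0\le g_0''\le\Lambda^2g_0$. For $i=1$, it follows from $b\le1\le\Lambda^2/50\le\Lambda^2G$.

Now translate $\pi$ so that its mean is zero, and put $f=p\Lambda^2g_0/2$. Since $G\le\int g_0\,d\pi$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\frac p2\,b\le\int f\,d\pi\le\KL(\pi\|\varphi_p)+\int(e^f-1)\varphi_p .
\end{equation}
By the Gaussian logarithmic Sobolev inequality~\cite{gross},
\begin{equation}\label{eq:lsi}
\KL(\pi\|\varphi_p)\le\frac p2\int\Big(\frac{\pi'}\pi+\frac zp\Big)^2d\pi=\frac p2\Big(J+\frac v{p^2}-\frac2p\Big).
\end{equation}

It remains to bound the last integral in \eqref{eq:dv}. On $|z|\le L$ we have $f\le4p\le1$, so $e^f-1\le2f\le16p\,e^{-\Lambda L}\cosh\Lambda z$. This region contributes at most
\[
16p\,e^{-\Lambda L+\Lambda^2p/2}=16p\,e^{-L^2/(2p)}.
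\]
For $|z|=L+y$ with $y>0$, we have
\[
f(z)\le4p+4Ly+\frac{y^2}{4p},\qquad\varphi_p(z)=e^{-L^2/(2p)}e^{-Ly/p}\varphi_p(y).
\]
Since $4\le1/p$, the two tails together contribute at most $\sqrt2\,e^{4p}e^{-L^2/(2p)}$. For $p\le1/20$, we have $16p+\sqrt2\,e^{4p}<3$. The integral is therefore at most $3e^{-1/(16p)}$, and \eqref{eq:pb} follows from \eqref{eq:dv} and \eqref{eq:lsi}.
\end{proof}

Since $\mu\ge1$, applying \eqref{eq:pa} and then \eqref{eq:pb} to $\pi_t$ gives
\[
\mu(J-1)-\mu b\ \ge\ J-1-b\ \ge\ \frac2p-1-\frac{v_t}{p^2}-\frac6pe^{-1/(16p)}.
\]
Average over $[0,T_j]$ and use \eqref{eq:avg} and Lemma~\ref{lem:risk}. For a policy with finite cost $D$, we obtain
\[
C\ge\frac2p-1-\frac D{p^2}-\frac6pe^{-1/(16p)}.
\]
Because $1+C=1/p$, this is $D\ge p\,(1-6e^{-1/(16p)})$. \qed

\subsection{Proof of the upper bound \eqref{eq:expup}}

Fix $R$ with $\pi/2<R^2<2$. Fix $\epsilon\in(0,1/2]$ so small that
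\[
\delta\triangleq\log\frac{2R}{\sqrt{2\pi}}-4\epsilon>0 .
\]
The maneuver begins with a flag that has
\[
\theta(z)=\epsilon\min\{1,\varphi_p(R)/\varphi_p(z)\},\qquad\eta=\int\theta\varphi_p=\epsilon\,\varphi_p(R)\,\big(2R+O(p)\big).
\]
Thus $\eta=e^{-(R^2/2+o(1))C}$ as $C\to\infty$. The density $\rho=\theta\varphi_p/\eta$ is constant on $[-R,R]$ and satisfies $\rho(z)\le e^{-R(|z|-R)_+/p}/(2R)$. So its second moment $q_0$ is bounded in $C$, and
\begin{equation}\label{eq:flat}
\KL(\rho\|\varphi_p)\le-\log(2R)+\frac12\log(2\pi p)+\frac{q_0}{2p}.
\end{equation}

If the flag does not occur, run the linear scheme. If it occurs, perform up to $n$ rounds of rejection sampling. Each round has two steps.
\begin{enumerate}
\item Set $\mu=h^{-2}$ and $V=k=0$ for time $h\le1$. This replaces $\xi$ by $e^{-1/h}\xi+\sqrt{1-e^{-2/h}}\,\Xi$, where $\Xi$ is a new standard normal variable.
\item Send a flag with parameters $\eta'=\epsilon\sqrt p$ and $\theta'=\eta'\varphi_p/\varphi_1\le\epsilon$. If it occurs, stop the rounds.
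\end{enumerate}
After the rounds, run the linear scheme until time $\tau=(2n+1)h$.

Keep $C$ fixed and let $h\to0$. The state after step 1 converges in $L^2$ to $\Xi$. The probability and the energy of the flag in step 2 are bounded continuous functions of that state. In the limit, Lemma~\ref{lem:flag} shows that each round succeeds with probability $\eta'$, leaves the law $\mathcal N(0,p)$ on success, and takes energy at most $\eta'(\KL(\varphi_p\|\varphi_1)+2\epsilon)$. The expected number of rounds is at most $1/\eta'$. Given the first flag, the rounds therefore take limiting energy at most
\begin{equation}\label{eq:rounds}
\KL(\varphi_p\|\varphi_1)+2\epsilon=\frac{p-1-\log p}2+2\epsilon .
\end{equation}

Next let $n\to\infty$. The probability that all rounds fail tends to zero, and the final second moment tends to $p+\eta(p-q_0)$. The terms $s\xi^2-c$ in \eqref{eq:excess} contribute nothing, since $\tau\to0$ in the first limit. Combining \eqref{eq:flag}, \eqref{eq:flat} and \eqref{eq:rounds},
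\begin{align*}
\limsup_{n\to\infty}\,\limsup_{h\to0}\frac\Delta\eta
&\le-\log(2R)+\frac12\log(2\pi p)+\frac{q_0}{2p}+\frac{p-1-\log p}2+\frac{p-q_0}{2p}+4\epsilon\\
&=-\delta+\frac p2 .
\end{align*}

For each large $C$ we can thus choose $n$ and $h$ so that, in the notation of Lemma~\ref{lem:man},
\[
\Delta\le-\delta\eta/2,\qquad\tau\le\eta,\qquad A=O(C\eta),\qquad|q-p|=O(\eta).
\]
Apply that lemma with $T=2$. Since $c=2C+1$, we have $r=O(C^2e^{-2C})=o(\eta)$ and $\bar x=O(C\eta)$. For large $C$, \eqref{eq:gain} gives
\[
p-\FG(C,\infty)\ge\frac{\delta\eta}{10(1+C)^2}-O(\eta^2)=e^{-(R^2/2+o(1))C}.
\]
Letting $R^2\downarrow\pi/2$ proves \eqref{eq:expup}. \qed

\end{document}
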